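# What Invariant Gaussian Posteriors Can Express: Bayesian Neural Networks with Continuous Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian neural network (BNN) with a group-invariant weight distribution has an exactly equivariant predictive map, and training on augmented data preserves this invariance. However, it is not known which functions such posteriors can express. The question is most pressing for rotations, which cannot act nontrivially on a layer with pointwise activations. We answer it for Gaussian variational families and all compact groups. For an ordinary multilayer perceptron and a connected group, invariant predictions depend only on invariants of degree at most two, at any depth and width. In particular, they cannot distinguish a molecule from its mirror image. Writing the first weight matrix as a product of two matrices removes this obstruction: a single linear layer of fixed size makes invariant Gaussian posteriors universal. We determine the attainable invariant functions for every representation on this layer, and obtain sharp universality criteria for images and point clouds. Finally, we show that ordinary ReLU networks can be universal and exactly equivariant in the mean if the Gaussian posterior is not required to be invariant.

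## 1 Introduction

Equivariance can hold on average over the weights of a network although no individual network has it. Dong, Flinth and Gerken [1] recently developed this idea for variational inference. They single out the set $H_G$ of natural parameters whose distribution is invariant under a group $G$. These parameters give equivariant predictive maps, gradient descent on augmented data does not leave $H_G$, and the symmetrization methods of [1] are designed to move the posterior into it. The analysis there is carried out for finite groups, with the observation that it extends to compact ones.

This raises a question that [1] does not consider: **what can a posterior in $H_G$ express when the group is continuous?**

Two known facts point in opposite directions. A connected group acts trivially on hidden layers with pointwise activations [2], so deterministic symmetric weights see only the linear invariants of the input. On the other hand, rotating the weights of any network by a Haar-random group element gives an invariant weight distribution, and such distributions are universal. They are supported on curved orbits and are far from Gaussian. The purpose of this work is to locate the Gaussian family between these extremes.

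Our contributions are as follows:

- We characterize the invariant functions attainable in $H_G$ (Theorem 3.2). For ordinary networks they are exactly the functions of invariants of degree at most two. This gives a floor on the training risk that no increase in size removes.
- We prove that one additional linear layer, of size independent of the target and the accuracy, makes $H_G$ universal for every compact group (Theorem 3.5). For $SO(2)$ on band-limited images and $SO(d)$ on point clouds, we find sharp conditions on the representation of this layer (Theorems 4.1 and 4.2).
- We show that exact equivariance does not require $H_G$. Every polynomial map, times an explicit radial factor, is the predictive map of an ordinary ReLU network with a nondegenerate Gaussian posterior (Theorem 3.6).

## 2 Related Work

**Equivariant neural networks.** Pacini et al. [2] show that a representation of a compact group that commutes with a non-affine pointwise activation is isomorphic to a signed permutation representation. Universal architectures for continuous groups therefore use other nonlinearities, such as invariant polynomials [4] or tensor products [5]. Maron et al. [3] showed that layers of low tensor order can force more symmetry than intended, and our negative results are Gaussian analogues of this effect. Shahverdi et al. [6] prove that identifiable deterministic networks that are equivariant must be so layer by layer. Theorem 3.6 shows that the corresponding statement fails for predictive means.

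**Equivariance through randomness.** Infinite ensembles [7] and mean-field limits [8] obtain equivariance from invariant weight distributions that are not confined to a parametric family. Probabilistic symmetrization [9] and symmetry breaking [10] use sampled group elements or an already equivariant network. Random node features make graph networks universal [11, 12]. Our proof of Theorem 3.5 adapts their idea of computing in a random frame, with a random basis in place of random labels.

**Bayesian neural networks.** Keripale et al. [13] place a Gaussian posterior on a steerable network, so that each sample is equivariant. Without symmetry constraints, Foong et al. [14] prove universality results for Gaussian posteriors. Farquhar et al. [15] observe that products of Gaussian weight matrices give richer distributions than single ones, and this is the mechanism behind our linear layer. To our knowledge, no earlier result obtains both universality and exact equivariance under a continuous group from a finite network with pointwise activations and Gaussian weights.

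## 3 Theory

After fixing notation, we determine the functions expressed by $H_G$ (Section 3.2), show that a linear layer makes it universal (Section 3.3), and construct exactly equivariant posteriors outside it (Section 3.4).

### 3.1 Preliminaries

**Networks.** A compact group $G$ acts orthogonally on finite-dimensional input and output spaces $\mathcal X$ and $\mathcal Y$. We write $\tilde x=(1,x)\in\tilde{\mathcal X}=\mathbb R\oplus\mathcal X$. The activation $\sigma$ is continuous, of at most polynomial growth, and not a polynomial. A *plain network* is

$$f(\cdot\,;\theta)=A_L\circ\sigma\circ\cdots\circ\sigma\circ A_1,\qquad L\ge2,$$

where $\theta$ collects the weights and biases of the affine maps $A_\ell$.

Let $U$ be an orthogonal representation of $G$ containing a fixed unit vector $e$. A *network of type $U$* is

$$f(\cdot\,;\theta)=A_L\circ\sigma\circ\cdots\circ\sigma\circ A_1\circ A_0,\qquad A_0:\mathcal X\to U^p,$$

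with any number $p$ of channels. No activation separates $A_0$ from $A_1$, so the two architectures compute the same deterministic functions.

**Action on the parameters.** We use the canonical action of [1], which sends each $A_\ell$ to $g\circ A_\ell\circ g^{-1}$. On hidden layers to which $\sigma$ is applied, $G$ acts trivially. For connected $G$ this is the only option [2]. The resulting orthogonal representation $\rho$ satisfies $f(gx;\rho(g)\theta)=g f(x;\theta)$.

**Invariant posteriors.** The variational family consists of all Gaussians $q_\eta=\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$ and natural parameter $\eta=(\Sigma^{-1}\mu,-\tfrac12\Sigma^{-1})$. We have $\eta\in H_G$ if and only if $q_\eta$ is invariant under $\rho$. In that case the predictive map $F_\eta(x)=\mathbb E_{q_\eta}f(x;\theta)$ is exactly equivariant.

Consider the objective $\mathcal L_\beta$ of [1] with a standard Gaussian prior and Haar-averaged augmentation. The group acts orthogonally on $\eta$ and preserves $\mathcal L_\beta$, so the gradient at a fixed point is again fixed. Hence gradient descent preserves $H_G$ for both architectures, as in [1, Theorem 3.7 and Appendix A].

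**Approximation.** Let $K\subset\mathcal X$ be compact. We call $f^*:K\to\mathcal Y$ *attainable* in a class of networks if for every $\varepsilon>0$ some network in the class has an $\eta\in H_G$ with

$$\sup_{x\in K}\ \mathbb E_{q_\eta}\|f(x;\theta)-f^*(x)\|^2<\varepsilon. \tag{1}$$

This controls both the error of $F_\eta$ and the predictive variance. It is the quantity that enters the ELBO under a Gaussian likelihood.

### 3.2 The functions expressed by $H_G$

In this subsection $\mathcal Y=\mathbb R$ with the trivial action.

**Definition 3.1 (Traces).** Let $\mathcal M_U$ be the space of polynomial maps $M:\mathcal X\to\operatorname{End}(U)$ of degree at most two with $M(gx)=gM(x)g^{-1}$. A *$U$-trace* is an invariant of the form

$$x\mapsto\operatorname{tr}\big(M_1(x)\cdots M_k(x)\big),\qquad M_1,\dots,M_k\in\mathcal M_U.$$

We write $x\sim_U x'$ if all $U$-traces agree at $x$ and $x'$.

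For $U=\mathbb R$, this relation says that all invariants of degree at most two agree.

**Theorem 3.2 (Expressivity of $H_G$).** *For networks of type $U$, the following hold.*

1. *If $x\sim_U x'$ and $\eta\in H_G$, then $f(x;\theta)$ and $f(x';\theta)$ have the same law under $q_\eta$, at any depth and width.*
2. *For a continuous $f^*:K\to\mathbb R$, the following are equivalent:*
   - *(a) $f^*$ is a uniform limit of predictive maps $F_\eta$ with $\eta\in H_G$;*
   - *(b) $f^*(x)=f^*(x')$ whenever $x,x'\in K$ and $x\sim_U x'$;*
   - *(c) $f^*$ is attainable with a single nonlinear layer.*

*Both statements hold for plain networks, with $U=\mathbb R$.*

**Corollary 3.3 (Risk floor).** *Let $P_{\mathcal X}$ have compact support and let $f^*\in L^2(P_{\mathcal X})$. Then*

$$\inf\ \mathbb E_{x}\,\mathbb E_{q_\eta}|f(x;\theta)-f^*(x)|^2=\mathbb E\operatorname{Var}\big(f^*(x)\mid U\text{-traces of }x\big),$$

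*where the infimum is over all networks of type $U$ and all $\eta\in H_G$. The same holds for plain networks, with $U=\mathbb R$.*

Both results are proved in Appendix B. For plain networks the restriction is severe.

- For $SO(3)$ on point clouds, the predictive law depends only on the Gram matrix of the points. Suppose the inputs have a mirror-symmetric distribution and the label $\pm1$ is their handedness. Then no posterior in $H_G$ has lower risk than the zero predictor.
- For $SO(2)$ on images, the predictive law is unchanged when each nonzero angular frequency of the image is rotated by a different angle.

Since gradient descent preserves $H_G$, exact augmented training started there never escapes these restrictions.

### 3.3 One linear layer gives universality

The product of two Gaussian matrices is not Gaussian, and its higher moments carry higher invariants.

**Example 3.4 (Handedness from four linear units).** Let $G=SO(3)$ act on $x=(x_1,x_2,x_3)\in(\mathbb R^3)^3$, and let $U=\mathbb R\oplus\mathbb R^3$. For independent standard Gaussians $\xi,\zeta\in\mathbb R^3$, put

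$$A_0x=\big(\langle\xi,x_1\rangle+\langle\zeta,x_3\rangle,\ x_2\times\zeta\big),\qquad A_1(s,u)=s+\langle\xi,u\rangle.$$

These weights are jointly Gaussian, with a degenerate invariant law. In the cube of $A_1A_0x$, only the product of its three different summands is even in both $\xi$ and $\zeta$. Therefore

$$\mathbb E(A_1A_0x)^3=6\det(x_1,x_2,x_3).$$

The next theorem shows that this mechanism reaches every equivariant map, for arbitrary output representations.

**Theorem 3.5 (Universality of $H_G$).** *For every compact $G$ and all $\mathcal X,\mathcal Y$, there are a representation $U$ and an integer $p$, depending only on $(G,\mathcal X,\mathcal Y)$, with the following property. Every continuous equivariant $f^*:\mathcal X\to\mathcal Y$ is attainable on every compact set by networks*

$$A_2\circ\sigma\circ A_1\circ A_0,\qquad A_0:\mathcal X\to U^p.$$

See Appendix C for the proof. Only the width of the nonlinear layer grows with the accuracy. Each approximant is a nondegenerate Gaussian posterior whose predictive map is exactly equivariant and remains so under gradient descent. The weight noise is essential: fixed points of $\rho$ still see only the linear invariants of $x$.

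### 3.4 Exact equivariance outside $H_G$

One might expect exact equivariance to be impossible for plain networks beyond the limit set by Theorem 3.2. For the predictive mean, this is false.

By adding monomials one factor at a time, every polynomial map $P:\mathcal X\to\mathcal Y$ can be written as an algebraic branching program

$$P(x)=P_k(x)\cdots P_1(x). \tag{2}$$

Here $P_i$ is an $m_i\times m_{i-1}$ matrix of affine functions, $m_0=1$ and $m_k=\dim\mathcal Y$. After inserting an identity factor, we may assume that $k\ge2$ is even.

**Theorem 3.6 (Exact polynomial predictive maps).** *Let $P$ be as in (2) and let $\epsilon>0$. The plain ReLU network with hidden widths $1,2m_1,\dots,2m_{k-1}$ has a centred Gaussian posterior with positive definite covariance such that*

$$F_\eta(x)=\frac{P(x)}{(1+\epsilon^2\|x\|^2)^{(k-1)/2}}\qquad\text{for all }x\in\mathcal X. \tag{3}$$

*If all hidden widths are multiplied by a sufficiently large integer, the same $F_\eta$ is obtained with arbitrarily small predictive variance on any given compact set.*

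See Appendix D for the proof.

**Corollary 3.7.** *For every compact $G$, every continuous equivariant $f^*$ can be approximated in the sense of (1) by plain ReLU networks with Gaussian posteriors whose predictive maps are exactly equivariant, if we drop the requirement $\eta\in H_G$.*

*Proof.* Approximate $f^*$ on $GK$ by a polynomial map and average it over $G$ to obtain an equivariant $P$. The denominator in (3) is invariant and tends to $1$ uniformly on $K$ as $\epsilon\to0$. ∎

## 4 Case studies

We now evaluate Theorem 3.2 in two standard settings. Call $U$ *universal* if every continuous invariant function is attainable, on every compact set, by networks of type $U$. Continuous invariants separate the orbits of a compact group. Hence $U$ is universal exactly when the classes of $\sim_U$ are the $G$-orbits.

### 4.1 Band-limited images

Let $G=SO(2)$. Let $\mathcal X$ contain angular frequencies up to $B\ge2$, with arbitrary multiplicities, and suppose that the frequencies $B-1$ and $B$ both occur. Let $U_b$ contain each frequency $0,\dots,b$ once.

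**Theorem 4.1 (Half the bandwidth suffices).** *The type $U_b$ is universal if and only if $2b\ge B-1$.*

The proof, in Appendix E, reduces the statement to the periodicity theorem of Fine and Wilf.

### 4.2 Point clouds

Let $G=SO(d)$ act on $\mathcal X=(\mathbb R^d)^n$ with $n\ge d\ge3$. Complex irreducible representations are indexed by highest weights $\lambda\in\mathbb Z^{\lfloor d/2\rfloor}$. Let $r(U)$ be the largest number of nonzero coordinates in a highest weight of the complexification $U_{\mathbb C}$.

**Theorem 4.2 (Universal or mirror-blind).** *If $r(U)\ge d/2-1$, then $U$ is universal. Otherwise the classes of $\sim_U$ are the $O(d)$-orbits. In particular, every type that distinguishes some point cloud from its mirror image has $\dim U\ge2^{d/2-1}$.*

See Appendix F for the proof. For $d=3$, every $U$ with a nontrivial action is universal. For general $d$, the type $\mathbb R\oplus\Lambda^{\lceil d/2\rceil-1}\mathbb R^d$ is universal.

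The determinant has a branching program of length $O(d)$ and width $O(d^2)$ [21]. By Theorem 3.6, a plain network with $O(d^3)$ neurons therefore has a nonzero predictive map that is exactly $SO(d)$-invariant and changes sign under reflections. Within $H_G$, this is impossible for plain networks and needs exponential width with a linear layer. Exponential costs of symmetry for the determinant also appear in algebraic complexity [22].

## 5 Conclusion and limitations

We determined what invariant Gaussian posteriors can express under continuous symmetries. In ordinary networks, their invariant predictions use only invariants of degree at most two. One linear layer makes them universal, while keeping both exact equivariance and its preservation under training. Exactly equivariant predictive maps also exist outside $H_G$, sometimes in exponentially smaller networks.

These results concern expressivity. We do not show that training finds the posteriors we construct, and we report no numerical experiments. Our constructions use correlations between weights. The negative results apply to every Gaussian subfamily, but we leave open whether Corollary 3.7 holds for nondegenerate mean-field posteriors. Theorem 3.6 makes only the mean equivariant, and training need not preserve this property. Finally, the bound of $O(d^3)$ neurons does not include the cost of reducing the variance.

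## A From Gaussian features to posteriors

The first lemma is a weighted form of the argument of Leshno et al. [16].

**Lemma A.1.** *Let $\psi:\mathbb R^p\to\mathbb R$ be continuous of polynomial growth, and let $c,\varepsilon>0$. There is a finite sum $N(z)=\sum_k\gamma_k\sigma(\langle t_k,z\rangle+b_k)$ with $|\psi(z)-N(z)|\le\varepsilon e^{c\|z\|}$ for all $z$.*

*Proof.* We show that the functions $e^{-c\|z\|}\sigma(\langle t,z\rangle+b)$ span a dense subspace of $C_0(\mathbb R^p)$. Let a finite signed measure $\nu_0$ annihilate them, and put $\nu=e^{-c\|z\|}\nu_0$. Convolving in $b$ with $\varphi\in C_c^\infty(\mathbb R)$ and differentiating at $t=0$ gives

$$(\sigma*\varphi)^{(|\alpha|)}(b)\int z^\alpha\,d\nu(z)=0$$

for every multi-index $\alpha$. Both operations are justified by the polynomial growth of $\sigma$. Since $\sigma$ is not a polynomial, the first factor is nonzero for some $\varphi$ and $b$. Thus all moments of $\nu$ vanish. Its Fourier transform is real analytic because $\nu$ has an exponential moment, so $\nu=0$. The Hahn–Banach theorem gives the claim. ∎

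An *invariant Gaussian system* is a jointly Gaussian, possibly degenerate, finite family

$$Z_i\in\operatorname{Hom}(\tilde{\mathcal X},U),\quad v_i\in U\quad(1\le i\le p),\qquad a_j\in\mathcal Y,$$

whose law is invariant under $(Z_i,v_i,a_j)\mapsto(gZ_ig^{-1},gv_i,ga_j)$. Its *features* are $z_i(x)=\langle v_i,Z_i\tilde x\rangle$.

**Lemma A.2.** *Suppose that an invariant Gaussian system and continuous functions $\psi_j$ of polynomial growth satisfy*

$$\sup_{x\in K}\mathbb E\Big\|\sum_ja_j\psi_j(z(x))-f^*(x)\Big\|^2<\varepsilon.$$

*Then (1) holds for some $\eta\in H_G$ on a network with linear layer $U^p$ and one nonlinear layer. If $U=\mathbb R$ and all $v_i=1$, the network can be taken plain.*

*Proof.* Write the system as an affine function of a standard Gaussian vector $\omega$. On $K$ we have $\|z(x)\|\le C(1+\|\omega\|^2)$. For small $c>0$, the expectations $\mathbb E[\|a_j\|^2e^{2c\|z(x)\|}]$ are therefore bounded on $K$. By Lemma A.1, we can replace each $\psi_j$ by a sum $\sum_k\gamma_{jk}\sigma(\langle t_k,z\rangle+b_k)$ and keep the strict inequality.

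The result is a network of type $U$. Its linear layer is $x\mapsto(Z_i\tilde x)_i$. Neuron $k$ has incoming weights $(t_{ki}v_i)_i$, bias $b_k$ and outgoing weight $\sum_j\gamma_{jk}a_j$. These parameters are jointly Gaussian with a $\rho$-invariant law. If $U=\mathbb R$ and $v_i=1$, then $A_1$ is deterministic, so $A_1\circ A_0$ is a single Gaussian layer.

Finally, add independent $\mathcal N(0,\tau^2I)$ noise to the parameters. The law becomes nondegenerate, and it stays invariant because $\rho$ is orthogonal. The network is continuous in $(x,\theta)$ and of polynomial growth. By dominated convergence, its output converges in $L^2$, uniformly on $K$, as $\tau\to0$. ∎

## B Proofs of Theorem 3.2 and Corollary 3.3

We need the classical trace criterion for simultaneous orthogonal conjugacy (see [17]).

**Lemma B.1.** *If $x\sim_U x'$, there is an orthogonal map $O$ of $U$ with $Oe=e$ and $OM(x)O^\top=M(x')$ for all $M\in\mathcal M_U$. In particular, $O$ commutes with all intertwiners of $U$.*

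*Proof.* Evaluation at $x$ and at $x'$ defines two representations on $U$ of the free algebra on a basis of $\mathcal M_U$. They are semisimple because $\mathcal M_U$ is closed under transposition, and they have equal characters. Hence some invertible $S$ satisfies $SM(x)=M(x')S$ for all $M$. Transposing shows that $S^\top S$ commutes with every $M(x)$. So $O=S(S^\top S)^{-1/2}$ is orthogonal and conjugates $M(x)$ to $M(x')$.

Intertwiners are the constant elements of $\mathcal M_U$. One of them is $ee^\top$, so $Oe=\pm e$. Replace $O$ by $-O$ if necessary. ∎

**Part 1.** List the following random vectors in $U$ as $y_\alpha(x)$:

- the $p$ channels of $A_0x$;
- the $p$ blocks of each row of the weight matrix of $A_1$;
- the vectors $se$, where $s$ runs over all remaining parameters of $A_1,\dots,A_L$.

They are jointly Gaussian and affine in $x$. The output $f(x;\theta)$ is a fixed function of their inner products with each other and with $e$.

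For $\eta\in H_G$, the families $(y_\alpha(gx))_\alpha$ and $(gy_\alpha(x))_\alpha$ have the same law. Hence the maps

$$x\mapsto\mathbb E[y_\alpha(x)]\,e^\top,\qquad x\mapsto\operatorname{Cov}\big(y_\alpha(x),y_{\alpha'}(x)\big)$$

belong to $\mathcal M_U$. If $x\sim_U x'$, Lemma B.1 shows that $(y_\alpha(x'))_\alpha$ and $(Oy_\alpha(x))_\alpha$ have the same mean and covariance, and therefore the same law. Since $O$ preserves inner products and fixes $e$, the outputs have the same law.

For a plain network, the first preactivations and all later parameters are jointly Gaussian. Their means and covariances are invariant polynomials of degree at most two in $x$, which gives the claim directly.

**Part 2.** Jensen's inequality gives (c)⇒(a), and Part 1 gives (a)⇒(b).

Assume (b). By the Stone–Weierstrass theorem, $f^*$ is a uniform limit of polynomials in $U$-traces. It suffices to show that these are attainable.

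First we write each $M\in\mathcal M_U$ as a covariance. Let $M(x)=Q(\tilde x,\tilde x)$ with $Q$ bilinear and equivariant. Define a linear operator $T$ on $\operatorname{Hom}(\tilde{\mathcal X},U)$ by

$$T(uw^\top)\,w'=Q(w,w')^\top u.$$

It commutes with the action of $G$. If $Z$ is standard Gaussian and $Z'=TZ$, then $(Z,Z')$ has an invariant law. From $\mathbb E[\langle u,Z\tilde x\rangle Z]=u\tilde x^\top$ we obtain

$$\mathbb E\big[\langle u,Z\tilde x\rangle\langle u',Z'\tilde x\rangle\big]=\langle u,M(x)u'\rangle.$$

Given $M_1,\dots,M_k$, take independent pairs $(Z_i,Z_i')$ of this kind. Take also independent standard Gaussians $\xi_1,\dots,\xi_k\in U$, and set $\xi_{k+1}=\xi_1$. Then

$$\mathbb E\prod_{i=1}^k\langle\xi_i,Z_i\tilde x\rangle\langle\xi_{i+1},Z_i'\tilde x\rangle=\mathbb E\prod_{i=1}^k\langle\xi_i,M_i(x)\xi_{i+1}\rangle=\operatorname{tr}\big(M_1(x)\cdots M_k(x)\big).$$

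For $U=\mathbb R$, the same identity holds with all $\xi_i=1$.

Using independent systems for different factors, every polynomial in traces thus equals $\mathbb E\psi(z(x))$ for a polynomial $\psi$ and an invariant Gaussian system. The average of $J$ independent copies of $\psi(z(x))$ has variance $O(1/J)$, uniformly on $K$. Lemma A.2 with $a_1=1$ gives (c), also for plain networks. ∎

**Proof of Corollary 3.3.** On the support of $P_{\mathcal X}$, each $F_\eta$ with $\eta\in H_G$ is a uniform limit of polynomials in traces. It is therefore measurable with respect to them, and Jensen's inequality gives the lower bound. Conversely, these polynomials form an algebra of bounded functions containing the constants, so they are dense in $L^2$ of the $\sigma$-algebra they generate. Approximate the conditional expectation of $f^*$ by one of them and apply (c). ∎

## C Proof of Theorem 3.5

As in Corollary 3.7, it suffices to treat an equivariant polynomial map $P$.

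**Step 1: Equivariant polynomials are sums of words.** The invariant polynomials of a compact group are finitely generated (Hilbert's theorem, see [18]). Apply this to $\mathcal X\oplus\mathcal Y$, choose bihomogeneous generators, and identify $P$ with the invariant $\langle y,P(x)\rangle$. We obtain a number $D$, independent of $P$, such that $P$ is a sum of products $I_1(x)\cdots I_h(x)P_0(x)$. Here the $I_i$ are invariant, $P_0$ is equivariant, and each factor is homogeneous of degree at most $D$.

Set

$$U=\mathcal Y\oplus\bigoplus_{j=0}^D\mathcal X^{\otimes j},\qquad e=1\in\mathcal X^{\otimes0},$$

and let $\pi:U\to\mathcal Y$ be the projection. Let $C(x)$ act as $u\mapsto x\otimes u$ on $\mathcal X^{\otimes j}$ for $j<D$, and as zero on the other summands. Then $C$ is linear and equivariant, and $C(x)^je=x^{\otimes j}$ for $j\le D$.

By polarization, each of $I_i(x)e$ and $P_0(x)$ has the form $TC(x)^je$ for an intertwiner $T$ of $U$. Composing these operators multiplies the factors. Fix a basis $T_1=\mathrm{Id},T_2,\dots,T_s$ of the intertwiners. Then $P$ is a linear combination of words

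$$\pi M_1\cdots M_ke,\qquad M_i\in\{C(x),T_1,\dots,T_s\}.$$

**Step 2: Evaluating words in a random basis.** Let $m=\dim U$. Let $\Xi:\mathbb R^m\to U$ have independent standard Gaussian columns $\xi_1,\dots,\xi_m$. Take $a_j=\pi\xi_j$ and the features

$$\langle\xi_i,C(x)\xi_j\rangle,\qquad\langle\xi_i,T_\alpha\xi_j\rangle,\qquad\langle\xi_i,e\rangle.$$

The corresponding channels are $x\mapsto C(x)\xi_j$, $x\mapsto T_\alpha\xi_j$ and $x\mapsto e$. They are affine in $\Xi$, and replacing $\Xi$ by $g\Xi$ conjugates them by $g$. So we have an invariant Gaussian system with $p=(s+1)m^2+m$ features, and it does not depend on $P$.

The entries of $\Gamma=\Xi^\top\Xi$ are features. Almost surely $\Xi$ is invertible, and then $\Xi\Gamma^{-1}\Xi^\top=\mathrm{Id}$. Consequently,

$$M_1\cdots M_ke=\Xi\,\Gamma^{-1}(\Xi^\top M_1\Xi)\,\Gamma^{-1}\cdots(\Xi^\top M_k\Xi)\,\Gamma^{-1}\,\Xi^\top e.$$

Put $\delta=\det\Gamma$. By Cramer's rule, there are polynomials $R_j$ and an integer $r$ such that, almost surely,

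$$P(x)=\sum_ja_j\,R_j(z(x))/\delta^{r}\qquad\text{for all }x.$$

**Step 3: Removing the singularity.** For $t>0$, the functions $\psi_j=R_j\delta^r/(\delta^{2r}+t)$ are continuous and of polynomial growth in $z$. They satisfy

$$\sum_ja_j\psi_j(z(x))=\frac{\delta^{2r}}{\delta^{2r}+t}\,P(x).$$

The variable $\delta$ is almost surely positive and does not depend on $x$. As $t\to0$, the right-hand side therefore tends to $P(x)$ in $L^2$, uniformly on $K$. Lemma A.2 completes the proof. ∎

## D Proof of Theorem 3.6

**Step 1: A Gaussian identity.** Index the entries of $P_1,\dots,P_k$ by $\iota$, and write entry $\iota$ as $\langle c_\iota,\tilde x\rangle$. Let $W_1,\dots,W_k$ be matrices of the same sizes with independent standard Gaussian entries $\alpha_\iota$.

Put $S=\operatorname{diag}(1,\epsilon^2I)$. Choose $\kappa>0$ so small that $S'=S-\kappa^2\sum_\iota c_\iota c_\iota^\top$ is positive definite. With an independent $w'\sim\mathcal N(0,S')$, define

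$$w=w'+\kappa\sum_\iota\alpha_\iota c_\iota,\qquad z=\langle w,\tilde x\rangle.$$

Then $z\sim\mathcal N(0,s^2)$ with $s^2=1+\epsilon^2\|x\|^2$.

Integrating out $w'$ turns $\sigma(z)$ into a smooth function of the $\alpha_\iota$. For distinct $\iota_1,\dots,\iota_k$, Gaussian integration by parts then gives

$$\mathbb E[\alpha_{\iota_1}\cdots\alpha_{\iota_k}\sigma(z)]=\kappa^k\prod_{j=1}^k\langle c_{\iota_j},\tilde x\rangle\cdot\frac{d^k}{dt^k}\,\mathbb E\sigma(t+z)\Big|_{t=0}.$$

For ReLU, the second derivative of $t\mapsto\mathbb E\sigma(t+z)$ is the density of $z$. The last factor therefore equals $s^{1-k}\gamma^{(k-2)}(0)$, where $\gamma$ is the standard normal density. It is nonzero because $k$ is even.

Each monomial in $W_k\cdots W_1$ uses one entry from each matrix, so its entries are distinct. With $C=1/(\kappa^k\gamma^{(k-2)}(0))$, we conclude that

$$\mathbb E\big[C\,W_k\cdots W_1\,\sigma(z)\big]=s^{1-k}P(x). \tag{4}$$

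**Step 2: Realizing (4) with ReLU layers.** The first hidden layer computes $d_0=\sigma(z)$. For $1\le i\le k-1$, the next hidden layer has two blocks of preactivations

$$y_i^\pm=\pm W_id_{i-1}+\nu_i^\pm,\qquad d_i=\sigma(y_i^+)-\sigma(y_i^-).$$

The output is $CW_kd_{k-1}+\nu_k$. Each $d_i$ is linear in the activations of its layer, so this is a plain network. The terms $\nu$ arise by adding independent $\mathcal N(0,\tau^2)$ noise to every weight and bias after the first layer, for any $\tau>0$.

The parameters are jointly Gaussian and centred. Given the $\alpha_\iota$, their covariance is $S'\oplus\tau^2I$, so their total covariance is positive definite.

Condition on $w$, on all $W_j$, and on the noise of the earlier layers. Then $u=W_id_{i-1}$ is fixed, and $\nu_i^+$ and $-\nu_i^-$ have the same centred Gaussian law. Since $\sigma(t)-\sigma(-t)=t$, the conditional mean of $d_i$ is

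$$\mathbb E\big[\sigma(u+\nu_i^+)-\sigma(-u-\nu_i^+)\big]=u.$$

By the tower property, $F_\eta(x)$ equals the left-hand side of (4). This proves (3).

**Step 3: Reducing the variance.** Place $J$ independent copies side by side and average their outputs. Add the noise to all weights and biases after the first layer, including the zero weights between different copies. Step 2 applies unchanged, so the covariance is positive definite and (3) holds for every $\tau>0$.

At $\tau=0$ the predictive variance is $O(1/J)$ on a given compact set. As $\tau\to0$, the output converges in $L^2$ uniformly on that set. Choose $J$ large and then $\tau$ small. ∎

## E Proof of Theorem 4.1

Write $x=(x_m)_{0\le m\le B}$, where $x_0$ is real and $x_m$ is a complex vector for $m\ge1$. A rotation $\omega$, with $|\omega|=1$, sends $x_m$ to $\omega^mx_m$. We assign frequency $m$ to the coordinates of $x_m$ and frequency $-m$ to their conjugates.

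The complexification of $U_b$ has an eigenbasis indexed by the frequencies $-b,\dots,b$. The complexification of $\mathcal M_{U_b}$ is spanned by the maps $h(x)E_{j+n,j}$. Here $E_{j+n,j}$ is a matrix unit and $h$ is a monomial of degree at most two and total frequency $n$.

**Necessity.** Suppose $2b<B-1$. Let $x$ have exactly two nonzero components, $x_{B-1}$ and $x_B$. The linear part of every $M\in\mathcal M_{U_b}$ vanishes at $x$, so $x\sim_{U_b}-x$. No rotation satisfies $\omega^{B-1}=\omega^B=-1$, so these inputs lie in different orbits.

**Sufficiency.** Suppose $2b\ge B-1$ and $x\sim_{U_b}x'$. The invariants of degree at most two agree. Hence $x_0'=x_0$ and $x_m'=\alpha_mx_m$ with $|\alpha_m|=1$. Let $s_1<\dots<s_k$ be the positive frequencies with $x_{s_i}\ne0$. We must find $\omega$ with $\alpha_{s_i}=\omega^{s_i}$ for all $i$. This is immediate for $k\le1$, so let $k\ge2$.

Put $s_0=0$, $\alpha_0=1$ and $d_i=s_i-s_{i-1}$. Then $1\le d_i\le B-1\le2b$. The map $O$ of Lemma B.1 commutes with every $E_{jj}$, so it is diagonal, with entries $u_{-b},\dots,u_b$ of modulus one.

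Take as $h$ a nonzero coordinate of $x_{s_1}$ if $i=1$. If $i\ge2$, take a product of nonzero coordinates of $x_{s_i}$ and $\overline{x_{s_{i-1}}}$. Lemma B.1 gives

$$u_{j+d_i}/u_j=\alpha_{s_i}/\alpha_{s_{i-1}}\qquad(-b\le j\le b-d_i). \tag{5}$$

Hence the word $w_j=u_{j+1}/u_j$, for $-b\le j<b$, has length $2b$ and has every $d_i$ as a period.

The Fine–Wilf theorem [19] states that a word with periods $a,a'$ and length at least $a+a'-\gcd(a,a')$ has period $\gcd(a,a')$. Apply it successively with $a=\gcd(d_1,\dots,d_{i-1})$ and $a'=d_i$. The length condition holds because $a+a'\le s_i\le2b+1$. So $w$ has period $\ell=\gcd(d_1,\dots,d_k)$.

Choose $\omega$ with $\omega^\ell=w_{-b}\cdots w_{-b+\ell-1}$. Then $u_{-b+d_i}/u_{-b}=\omega^{d_i}$. Multiplying the identities (5) gives $\alpha_{s_i}=\omega^{s_i}$. ∎

## F Proof of Theorem 4.2

If $x\sim_U x'$, the Gram matrices of $x$ and $x'$ agree, so $x'\in O(d)x$. It remains to decide whether the traces detect reflections.

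**The case $r(U)<d/2-1$.** Let $V_\lambda$ be an irreducible constituent of $U_{\mathbb C}$, where $\lambda$ has $r$ nonzero coordinates. Let $n_j=\mathbf e_{2j-1}+\mathrm i\,\mathbf e_{2j}\in\mathbb C^d$. Realize $V_\lambda$ in a tensor power of $\mathbb C^d$ as the span of the $SO(d)$-orbit of the highest weight vector

$$v_\lambda=\bigotimes_{j=1}^r(n_1\wedge\dots\wedge n_j)^{\otimes(\lambda_j-\lambda_{j+1})}.$$

The reflection of the last coordinate fixes $v_\lambda$, so $V_\lambda$ is stable under $O(d)$. This extends the action on $U_{\mathbb C}$ to $O(d)$.

Let $M\in\mathcal M_U$, $u\in V_\lambda$ and $u'\in V_{\lambda'}$. The coefficient $\langle u',M(x)u\rangle$ is a sum of $SO(d)$-invariant multilinear forms in $u$, $\overline{u'}$ and at most two points of $x$. Extend these forms to the full tensor powers by orthogonal projection. By the first fundamental theorem for $SO(d)$ [18], each is an $O(d)$-invariant form plus terms containing the determinant of $d$ of its vector arguments.

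Take $u=gv_\lambda$ and $u'=g'v_{\lambda'}$. All vector arguments then lie in a subspace of dimension at most $2r(U)+2<d$, so the determinant terms vanish. Such $u$ and $u'$ span $V_\lambda$ and $V_{\lambda'}$. Hence $M$ is $O(d)$-equivariant, and all traces are $O(d)$-invariant.

**The case $r(U)\ge d/2-1$.** If the points of $x$ do not span $\mathbb R^d$, their $O(d)$- and $SO(d)$-orbits coincide. Suppose that they span $\mathbb R^d$ and that $x\sim_U Rx$ for some orthogonal $R$ with $\det R=-1$. By $SO(d)$-invariance of the traces, this then holds for every such $R$. We derive a contradiction.

Let $O$ be given by Lemma B.1. Every vector in $\mathbb R^d$ is a linear combination of the points of $x$. Therefore

$$OQ(y)O^\top=Q(Ry),\qquad OQ(y,y')O^\top=Q(Ry,Ry') \tag{6}$$

for all $y,y'\in\mathbb R^d$ and all equivariant linear, respectively bilinear, maps $Q$ into $\operatorname{End}(U_{\mathbb C})$. Taking $Q(y,y')$ to be the action of $y\wedge y'\in\mathfrak{so}(d)$ and exponentiating, we obtain

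$$O\rho_U(g)O^\top=\rho_U(RgR^{-1}). \tag{7}$$

Since $O$ commutes with all intertwiners, it preserves every subrepresentation of $U_{\mathbb C}$. Fix a constituent $V_\lambda$ whose highest weight has at least $d/2-1$ nonzero coordinates.

We use the following selection rule [20]. The product $V_\lambda\otimes\mathbb C^d$ contains $V_\mu$ for every dominant $\mu$ obtained by changing one coordinate of $\lambda$ by $\pm1$. It also contains $V_\lambda$ if $d$ is odd and the last coordinate of $\lambda$ is nonzero.

*Odd $d$.* Take $R=-I$. By (7) and Schur's lemma, $O$ is a scalar on $V_\lambda$. All coordinates of $\lambda$ are nonzero, so the selection rule gives a nonzero equivariant linear map $Q:\mathbb C^d\to\operatorname{End}(V_\lambda)$. Then (6) gives $Q=-Q$, a contradiction.

*Even $d$.* Each intertwiner $T$ of $U_{\mathbb C}\otimes\mathbb C^d$ defines an equivariant bilinear map $Q(y,y')=(I\otimes y^\top)T(I\otimes y')$. By (6), $O\otimes R$ commutes with every such $T$, so it preserves every constituent of $U_{\mathbb C}\otimes\mathbb C^d$.

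By (7), each constituent of $U_{\mathbb C}$ or of $U_{\mathbb C}\otimes\mathbb C^d$ is thus isomorphic to its twist by $R$. Twisting changes the sign of the last coordinate of the highest weight, so this coordinate must vanish. In particular it vanishes for $\lambda$, whose other coordinates are then all positive. Replacing the last coordinate by $1$ gives a dominant weight that occurs in $V_\lambda\otimes\mathbb C^d$, a contradiction.

**The dimension bound.** The Weyl group orbit of a weight with $r$ nonzero coordinates contains all $2^r$ sign changes of these coordinates. The only exception is $d=2r$, where it contains $2^{r-1}$ of them. If $r\ge d/2-1$, both cases give $\dim U\ge2^{d/2-1}$. ∎
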